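# A uniform bound for the mixing coefficient in analytic families of contracting stochastic recursions.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t=F(\theta,X_{t-1},\varepsilon_t)$, where $F$ is jointly real analytic, has polynomially bounded derivatives, and contracts on average, locally uniformly in $\theta$. Let the innovations be i.i.d., with a moment of some positive order and an absolutely continuous component. We prove that, on every compact parameter set, the $\beta$-mixing coefficients are bounded by a single geometric sequence. No irreducibility, controllability or identifiability is assumed. The assertion is false for $C^\infty$ families. We apply it to polynomial recurrence equations, to ARMA–GARCH models together with their filters, and to the GARCH residual empirical process.

## 1. Introduction.

Much of the asymptotic theory for the ARCH model of Engle [11], the GARCH model of Bollerslev [6] and their descendants rests on mixing inequalities. Our guiding example is the following model. Zero coefficients are allowed, so we use a common order $p$.

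**Definition 1.** The ARMA–GARCH model with i.i.d. innovations $\varepsilon_t$ and parameter $\theta=(\mu,\psi,\omega,a,b)$, where $\omega>0$ and $a_i,b_i\ge0$, is
$$
y_t=\sum_{i=1}^p\mu_iy_{t-i}+u_t+\sum_{i=1}^p\psi_iu_{t-i},\qquad u_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^p(a_iu_{t-i}^2+b_i\sigma_{t-i}^2).\tag{1}
$$

Like most volatility models, it can be written as a recursion
$$
X_t=F(\theta,X_{t-1},\varepsilon_t),\qquad t\in\mathbb Z.\tag{2}
$$
We denote by $G$ the law of $\varepsilon_t$, by $P_\theta$ the transition kernel, and by $d_{TV}$ the total variation distance, normalized to be at most 1.

**Definition 2.** Let $\{X_t\}$ be the stationary solution of (2) adapted to the innovations, with marginal law $\pi_\theta$. Its mixing coefficient is
$$
\beta_{\theta,G}(k):=E\,d_{TV}\big(P_\theta^k(X_0,\cdot),\pi_\theta\big).
$$

This is the coefficient of absolute regularity between $\sigma\{\varepsilon_t,\ t\le0\}$ and $\sigma\{X_k,\varepsilon_{k+1},\varepsilon_{k+2},\dots\}$. It does not increase with $k$, and it dominates the strong mixing coefficient $\alpha(k)$ of every process $\{f(X_t)\}$.

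A good deal is known for fixed $\theta$. Mokkadem [21] proved geometric mixing of polynomial recursions by finding an algebraic variety on which the chain is irreducible; see also [20]. Boussama, Fuchs and Stelzer [8] extended the method to semi-polynomial chains. Meitz and Saikkonen [19] treated nonlinear autoregressions with first order GARCH errors.

When the true parameter changes with the sample size, the bound must be uniform in $\theta$. Uniform mixing is, for instance, an assumption in the theory of inference under weak identification [2]. Sorokin [23] pointed out that it does not follow directly from Mokkadem's theorem. He proved it for ARCH($p$) with finite variance and left GARCH and similar models for future work.

The arguments in [23], and those in [10, 13], concern an observed process with conditional densities. Regular densities are also assumed in [15]. For a general chain one can assume drift and minorization conditions uniformly in $\theta$, as in [24], but the minorization then has to be verified. Total variation estimates such as those of [5, 18] involve nondegeneracy of a Malliavin matrix.

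The obstacle is that the state degenerates at exactly the parameter values of statistical interest. In GARCH(1,1) with $a_1=0$ and $b_1>0$, two different initial variances give mutually singular laws of $\sigma_k^2$ for every $k$. So no minorization on a fixed ball of states survives the limit $a_1\to0$. Similarly, the true and the fitted volatility collapse onto a diagonal as the trial parameter approaches the true one.

We show that such degenerations never spoil the mixing bound in an analytic contracting family. We first describe the setting.

The parameter ranges over an open Euclidean ball $T$. The state $x=(x^1,\dots,x^I)$ ranges over a product $\mathcal X\subset\mathbb R^d$ of nonempty closed convex sets. A value of the innovation is a *letter* $\xi=(\ell,e)$. Its label $\ell$ belongs to a finite set, and $e$ belongs to a closed convex set $\mathcal E\subset\mathbb R^m$ that contains $0$ and has nonempty interior. We put $|\xi|:=|e|$.

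The basic case has $I=1$, one label and $\mathcal E=\mathbb R^m$. Several blocks accommodate filters, and several labels accommodate dependence on the sign of the innovation.

**Condition 1.1.** For each label, $F$ is real analytic in $(\theta,x,e)$ near $T\times\mathcal X\times\mathcal E$ and maps this set into $\mathcal X$. On this set, $F$ and each of its partial derivatives is bounded by a polynomial in $|x|$ and $|e|$. The block $F^i$ does not depend on $x^{i+1},\dots,x^I$. The value $F(\theta,x,(\ell,0))$ does not depend on $\ell$.

For a *word* $w=\xi_1\dots\xi_n$, let $\Phi_n(\theta,x,w)$ be the state reached from $x$ by applying $\xi_1,\dots,\xi_n$ in turn. Put
$$
\Lambda_n(w):=\max_i\ \sup_{\theta\in T,\,x\in\mathcal X}\big\|\partial\Phi^i_n(\theta,x,w)/\partial x^i\big\|.
$$
The law $G$ may vary in a class $\mathcal G$. The next condition is contraction on average, as in [9].

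**Condition 1.2.** For some $n_0\ge1$ and $s\in(0,1]$,
$$
\sup_{G\in\mathcal G}E|\varepsilon_1|^s<\infty,\qquad \sup_{G\in\mathcal G}E\Lambda_{n_0}^s(\varepsilon_1\dots\varepsilon_{n_0})<1 .
$$

**Condition 1.3.** Every $G\in\mathcal G$ satisfies $G\ge G_0$, where the fixed measure $G_0$ has a nonzero absolutely continuous part for each label. Moreover, $\Lambda_{n_0}<1$ at some point of $(\operatorname{supp}G_0)^{n_0}$.

For a single law we take $G_0=G$. The last requirement then follows from Condition 1.2.

Our main result, Theorem 3.1, is this. *If Conditions 1.1–1.3 hold on a ball around each point of a compact set $\Theta$, then for some $C<\infty$ and $\rho<1$*
$$
\sup_{\theta\in\Theta}\ \sup_{G\in\mathcal G}\ \beta_{\theta,G}(k)\le C\rho^k,\qquad k\ge0.\tag{3}
$$
Theorem 3.2 shows that analyticity cannot be replaced by infinite differentiability. It also shows that contraction cannot be replaced by a drift condition and an attracting point. The constants in (3) are not explicit.

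The proof runs the recursion for all $\theta$ at once. We consider the Jacobian minors of maximal rank of the state with respect to past innovations. After a resolution of singularities in the parameter space, all of them are divisible by one monomial. This monomial carries the whole degeneration, and it cancels in Cramer's rule. The division costs finitely many derivatives in $\theta$, which contraction controls.

Several ingredients are borrowed. The orbit of an attracting point is used in [21], and the comparison of two initial states in total variation in [23]. Dividing an analytic family by generators of an ideal is the Bautin ideal technique, see [12]. The integration by parts is the usual one of Malliavin calculus. The last step is Harris' theorem in the form given by Hairer and Mattingly [14].

Section 2 contains the applications: uniform mixing for particular models (§2.1) and a maximal inequality (§2.2). The main results are proved in Section 3, which does not depend on Section 2.

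**Convention 1.** The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They do not depend on time, on $G\in\mathcal G$, or on $\theta$ in the set under consideration.

## 2. Consequences for volatility models.

In this section $G$ is fixed, has a nonzero absolutely continuous part, and has a finite moment of some positive order.

### 2.1. Polynomial equations and the ARMA–GARCH model.

**Lemma 2.1.** *Let Condition 1.1 hold, and let the matrices $A_i(\theta,\xi):=\partial F^i/\partial x^i$ be independent of $x$. Suppose that each sequence $\{A_i(\theta_0,\varepsilon_t)\}$ has negative top Lyapunov exponent. Then Condition 1.2 holds on a ball around $\theta_0$.*

**Proof.** Put $Z_{i,n}:=\|A_i(\theta_0,\varepsilon_n)\cdots A_i(\theta_0,\varepsilon_1)\|$. For each $i$ there is $n$ with $E\log Z_{i,n}<0$. Since $Z_{i,n}$ has a moment of positive order, $EZ_{i,n}^s<1$ for all small $s>0$. By submultiplicativity, $\sum_iEZ_{i,n_0}^s<1$ for some $n_0$. For small $s$, dominated convergence allows us to insert a supremum over a small ball. $\Box$

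The first corollary is the uniform counterpart of Mokkadem's theorem for linear polynomial equations.

**Corollary 2.1.** *Let $X_t=A(\varepsilon_t)X_{t-1}+B(\varepsilon_t)$ in $\mathbb R^d$, where $A$ and $B$ are polynomials of degree at most $q$. Let $\mathcal A$ be a compact set of such matrices $A$, each with negative top Lyapunov exponent. Then $\beta(k)\le C\rho^k$, with the same constants for all $A\in\mathcal A$ and all $B$.*

**Proof.** Multiplying $B$ by a positive number only rescales $X_t$. So the coefficients of $B$ may be restricted to the unit ball. Take the coefficients of $A$ and $B$ as $\theta$, and apply Lemma 2.1 and Theorem 3.1. $\Box$

We return to (1). The vector $(\sigma_t^2,\dots,\sigma_{t-p+1}^2,u_t^2,\dots,u_{t-p+1}^2)$ satisfies an affine recursion. Let $\mathcal S$ be the set of parameters for which this recursion has negative top Lyapunov exponent (see [7]) and $1-\sum\mu_iz^i\ne0$ for $|z|\le1$.

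Let $\mathcal J$ be the set of parameters with $\sum b_i<1$ and $1+\sum\psi_iz^i\neq0$ for $|z|\le1$. For a trial value $\vartheta=(\mu',\psi',\omega',a',b')\in\mathcal J$, define the stationary filters
$$
u_t(\vartheta)=y_t-\sum_i\mu_i'y_{t-i}-\sum_i\psi_i'u_{t-i}(\vartheta),\qquad
\sigma_t^2(\vartheta)=\omega'+\sum_i\big(a_i'u_{t-i}^2(\vartheta)+b_i'\sigma_{t-i}^2(\vartheta)\big).
$$

**Corollary 2.2.** *Let $\Theta\subset\mathcal S$ and $\Theta'\subset\mathcal J$ be compact. Form a vector from $y_t$, $\sigma_t$, $\varepsilon_t$, the filters at a fixed number of trial values, and their $\vartheta$-derivatives up to a fixed order. This vector process satisfies $\beta(k)\le C\rho^k$, uniformly over true values in $\Theta$ and trial values in $\Theta'$.*

Vanishing coefficients, common roots of the ARMA polynomials, infinite variance, and trial values equal to the true one are all permitted.

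**Proof.** Take the true and trial values together as the parameter. Write the true $a_i,b_i$ as squares of new parameters, so that they remain nonnegative on a full neighbourhood.

The first block of the state is the vector of squares above, with values in $[0,\infty)^{2p}$. The following blocks range over Euclidean spaces. They hold $p$ consecutive values of $u_t$, of $y_t$, of the filters $u_t(\vartheta)$, of the filters $\sigma_t^2(\vartheta)$, and of the derivatives in increasing order.

The only nonpolynomial operation is the square root in $u_t=\varepsilon_t\sqrt{\sigma_t^2}$. Its argument is at least $\omega$, so Condition 1.1 holds locally. Each diagonal matrix after the first is a shift or a nonrandom companion matrix, with spectral radius less than 1. Lemma 2.1 and Theorem 3.1 apply, and the vector in question is a function of the state. $\Box$

**Remark.** With the letter $(\operatorname{sign}\varepsilon_t,|\varepsilon_t|)$, the volatility recursions of the threshold and exponential GARCH models are polynomial for each label. They are therefore covered when their Lyapunov exponent is negative and $G$ has an absolutely continuous part on both half-lines. A nonlinear example is the recurrent network $X_t=\tanh(AX_{t-1}+B\varepsilon_t+c)$. For it, (3) holds on every compact set of weights with $\|A\|<1$, whatever the ranks of $A$ and $B$.

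### 2.2. A bound for the maximum of the residual empirical process.

Consider the GARCH model, so that $\mu=\psi=0$ in both the true and the trial values. Put $\mathbf Y_t:=(y_t,\dots,y_{t-p+1})$ and $\varepsilon_t(\vartheta):=y_t/\sigma_t(\vartheta)$. Let $G_n(\cdot,\vartheta)$ be the empirical distribution function of the first $n$ residuals. Define
$$
W_n(x,\vartheta):=n^{-1/2}\sum_{t=1}^n\varphi(\mathbf Y_{t-1},\vartheta)\big[I\{\varepsilon_t(\vartheta)\le x\}-G_n(x,\vartheta)\big],
$$
$$
b^\theta(x,\vartheta):=\operatorname{Cov}_\theta\big(\varphi(\mathbf Y_0,\vartheta),I\{\varepsilon_1(\vartheta)\le x\}\big).
$$
For ARCH($p$), the difference $W_n-\sqrt n\,b^\theta$ was bounded in [23] up to a small multiple of $\sqrt n\,|\vartheta-\theta|$, assuming more than eight moments of $\varepsilon_1$. For bounded Lipschitz weights we remove both restrictions and allow GARCH models.

**Corollary 2.3.** *Let $G$ have a density $g$ with $\sup_x(1+x^2)g(x)<\infty$. Let $\varphi$ be Borel, bounded, and Lipschitz in $\vartheta$ uniformly in its first argument. Then, for compact sets $\Theta\subset\mathcal S$ and $\Theta'\subset\mathcal J$ of GARCH parameters,*
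$$
\sup_n\ \sup_{\theta\in\Theta}\ E_\theta\sup_{x\in\mathbb R,\ \vartheta\in\Theta'}\big|W_n(x,\vartheta)-\sqrt n\,b^\theta(x,\vartheta)\big|<\infty .
$$

**Proof.** We use chaining, as in [3]. Write $\mathbb G_nf:=n^{-1/2}\sum_t(f_t-Ef_t)$. Since $n^{-1/2}W_n$ is a sample covariance of bounded variables, it suffices to bound $\mathbb G_n$ on the products $\varphi\, I\{\varepsilon_t(\vartheta)\le x\}$, including the cases $\varphi\equiv1$ and $x=\infty$.

Cover $\Theta'$ by finitely many closed boxes in $\mathcal J$, and fix one. On it, $\varphi$ is a difference of two bounded nonnegative functions that are Lipschitz and coordinatewise nondecreasing in $\vartheta$. So we may assume that $\varphi$ is such a function. We treat $x\ge0$; for $x<0$ use the complementary indicator and $|x|$.

Put $x=v_0/(1-v_0)$, and identify the range of $v=(v_0,\vartheta)$ with $[0,1]^N$. The filter $\sigma_t^2(\vartheta)$ is a linear combination of $1,y_{t-1}^2,y_{t-2}^2,\dots$. Its coefficients are nondecreasing in $\vartheta$ and decay geometrically, together with their gradients. Hence
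$$
f_t(v):=\varphi(\mathbf Y_{t-1},\vartheta)\,I\{y_t\le x\sigma_t(\vartheta)\}
$$
is coordinatewise nondecreasing.

Given the past, the indicator has mean $G(xc_t)$, where $c_t=\sigma_t(\vartheta)/\sigma_t$ and $G$ also denotes the distribution function. By the bound on $g$, this mean is Lipschitz in $v$ with constant
$$
C\Big(\sup_\vartheta\,(c_t+c_t^{-1})+\sum_{i\ge1}\rho^iy_{t-i}^2\Big).
$$
By Lemma 3.2, this constant has a moment of some order $\delta\in(0,1]$, bounded on $\Theta$. Therefore
$$
E|f_t(v')-f_t(v)|\le C|v'-v|^\delta.\tag{4}
$$

For a bounded centred stationary sequence with $\alpha(k)\le C\rho^k$ and an even $r\geq4$, the Rosenthal inequality [22, Theorem 2.2] gives
$$
E\Big(\sum_{t\le n}Z_t\Big)^r\le C_r\big[(n\|Z_1\|_4^2)^{r/2}+n\big].
$$
By Corollary 2.2 with two trial values, it applies to the centred differences $f_t(v')-f_t(v)$, with constants independent of $\theta,v,v'$. Thus
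$$
\|\mathbb G_n(f(v')-f(v))\|_r\le C\big(|v'-v|^{\delta/4}+n^{-1/4}\big).
$$

Take $r>4N/\delta$, and let $i_n$ be the least integer with $2^{-\delta i_n}\le n^{-1/2}$. Chaining along dyadic grids bounds the expected maximum of $|\mathbb G_nf(v)|$ on the grid of mesh $2^{-i_n}$ by
$$
C\sum_{i=0}^{i_n}2^{Ni/r}\big(2^{-\delta i/4}+n^{-1/4}\big)\le C.
$$
By monotonicity and (4), passing from the grid to the cube adds at most $C\sqrt n\,2^{-\delta i_n}\le C$. $\Box$

## 3. Main results.

**Convention 2.** In §§3.1–3.2, Conditions 1.1–1.3 hold on a ball $T$ with centre $\theta_0$. We regard $n_0$ consecutive letters as one letter and replace $F$ by $\Phi_{n_0}$. The conditions are preserved, now with $n_0=1$. Since $\beta(k)$ is nonincreasing, it suffices to prove (3) for the grouped recursion.

We write $\Lambda$ for $\Lambda_1$ and fix $\xi^0=(\ell^0,e^0)\in\operatorname{supp}G_0$ with $\Lambda(\xi^0)<1$. After a translation, $0\in\mathcal X$.

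### 3.1. A drift inequality for functions of the parameter.

We begin with several auxiliary statements.

**Lemma 3.1.** *Let letters act on a set by $w\mapsto w\xi$. Let $N_1,\dots,N_H$ be nonnegative functions on this set, with $N_h(w\xi)$ measurable in $\xi$. Suppose that for some $Q\ge1$*
$$
N_h(w\xi)\le\Lambda(\xi)N_h(w)+C\Big(1+|\xi|+\sum_{i<h}N_i(w)\Big)^Q.
$$
*Then there are $\delta>0$, exponents $s_h\in(0,s]$, $\lambda\in(0,1)$ and $b\in(0,\infty)$ such that $V:=\sum_h\delta^hN_h^{s_h}$ satisfies*
$$
EV(w\varepsilon_1)\le\lambda V(w)+b\qquad\text{for all }w\text{ and all }G\in\mathcal G.
$$

**Proof.** Put $s_h:=sQ^{-h}$. Then $Qs_h\le s$, and $Qs_h\le s_i$ for $i<h$. By Jensen's inequality, $E\Lambda^{s_h}\le\lambda_0<1$ for all $h$ and $G$. Subadditivity of powers not exceeding 1 gives
$$
EN_h^{s_h}(w\varepsilon_1)\le\lambda_0N_h^{s_h}(w)+C_1\Big(1+\sum_{i<h}N_i^{s_i}(w)\Big).
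$$
Multiply by $\delta^h$ and sum. For $\delta\le1/2$ we obtain the inequality with $\lambda=\lambda_0+2C_1\delta$, and this is less than 1 for small $\delta$. $\Box$

Fix an integer $j\ge0$; its value is chosen in §3.2. For a smooth $z:T\to\mathbb R^d$, consider the seminorms
$$
\sup_{\theta\in T}\|\partial_\theta^kz^i(\theta)\|,\qquad 1\le i\le I,\quad 0\le k\le j.
$$
Order them lexicographically in $(i,k)$, call them $|z|_1,\dots,|z|_H$, and let $\|z\|$ be their sum. For $z$ with values in $\mathcal X$, put
$$
(F_\xi z)(\theta):=F(\theta,z(\theta),\xi),\qquad (F_\xi'(z)\zeta)(\theta):=\partial_xF(\theta,z(\theta),\xi)\,\zeta(\theta).
$$
For some $Q\ge1$,
$$
|F_\xi z|_h\le\Lambda(\xi)|z|_h+C\Big(1+|\xi|+\sum_{i<h}|z|_i\Big)^Q,\tag{5}
$$
$$
|F'_\xi(z)\zeta|_h\le\Lambda(\xi)|\zeta|_h+C(1+|\xi|+\|z\|)^Q\sum_{i<h}|\zeta|_i.\tag{6}
$$

Indeed, for $k=0$ inequality (5) is the mean value theorem in $x^i$, between $z^i$ and $0$. For $k\ge1$, the only term of $\partial_\theta^k(F_\xi z)^i$ that contains $\partial_\theta^kz^i$ is $(\partial F^i/\partial x^i)\,\partial_\theta^kz^i$. All other terms are bounded by a polynomial in $|\xi|$ and the earlier seminorms. Inequality (6) follows in the same way from Leibniz' rule. Both also hold pointwise in $\theta$.

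**Lemma 3.2.** *The iterates $\Phi_n(\theta,x,\varepsilon_{t-n+1}\dots\varepsilon_t)$ converge a.s. to a limit $X_t$ that does not depend on $x$. This is the unique stationary solution of (2) adapted to the innovations. For some $a>0$, $E|X_t|^a$ is bounded on $T\times\mathcal G$.*

**Proof.** Apply Lemma 3.1 with $N_i(x)=|x^i|$. Consider a trajectory whose starting point is independent of the later innovations and has a moment of positive order. Such a trajectory has a moment of positive order bounded in time. For a fixed starting point the bound is uniform in $\theta$ and $G$.

For two such trajectories driven by the same innovations, the distances $\Delta_n^i$ between their blocks satisfy
$$
\Delta_n^i\le\Lambda(\varepsilon_n)\Delta_{n-1}^i+R_n\sum_{h<i}\Delta_{n-1}^h,
$$
where the $R_n$ have a bounded moment of positive order. Raise this to a small power and apply the Cauchy–Schwarz inequality to the last term. Induction on $i$ gives $E(\Delta_n^i)^{a_i}\le C\rho^n$ for some $a_i>0$.

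The starting points $x$ and $F(\theta,x,\varepsilon_0)$ show that the increments of the backward iterates are a.s. summable. By conditioning, any two trajectories with starting points independent of the later innovations approach each other in probability. This gives independence of $x$ and uniqueness.

It also shows that the ungrouped backward iterates converge in probability along all $n$. Hence the limit solves the original equation. The moment bound follows from Fatou's lemma. $\Box$

Applying Banach's theorem block by block, we find a unique $x_*(\theta)\in\mathcal X$ with $F(\theta,x_*(\theta),\xi^0)=x_*(\theta)$. It is continuous in $\theta$, hence analytic by the implicit function theorem. The pointwise form of (5) gives $\|x_*\|<\infty$. For a word of length $n$, put
$$
\Psi_w(\theta):=\Phi_n(\theta,x_*(\theta),w).
$$

We next join the function $x_*$ to the function $\Psi_w$ by a path $\gamma_w$. For a letter $\xi=(\ell,e)$, define a route $\xi(t)$ from $\xi^0$ to $\xi$:

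- If $\ell=\ell^0$, take the segment from $e^0$ to $e$.
- Otherwise take the segment from $(\ell^0,e^0)$ to $(\ell^0,0)$, followed by the segment from $(\ell,0)$ to $(\ell,e)$.

Put $\gamma_\xi(t):=F_{\xi(t)}x_*$. This path is continuous by the last requirement of Condition 1.1. Let $\gamma_\emptyset\equiv x_*$, and let $\gamma_{w\xi}$ be $\gamma_\xi$ followed by $F_\xi\gamma_w$.

Each smooth piece of $\gamma_w$ has the form $t\mapsto\Psi_{\xi(t)w'}$, where $w'$ is a fixed word and $\xi(t)$ traverses a segment with a fixed label. For $1\le h\le H$, put
$$
N_h(w):=\sup_t|\gamma_w(t)|_h,\qquad N_{H+h}(w):=\int|\dot\gamma_w(t)|_h\,dt,\qquad L(w):=\int\|\dot\gamma_w(t)\|\,dt.
$$
These quantities are finite, and $\|\gamma_w(t)-x_*\|\le L(w)$ for all $t$.

**Lemma 3.3.** *There is a finite function $V\ge0$ on words, lower semicontinuous for each fixed sequence of labels, with the following properties.*

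*i) For some $\lambda\in(0,1)$ and $b\in(0,\infty)$, we have $EV(w\varepsilon_1)\le\lambda V(w)+b$ for all $w$ and $G\in\mathcal G$.*

*ii) For any $R,\tau>0$ there are $n_1$ and a neighbourhood $\mathcal N$ of $\xi^0$ such that $L(wv)\le\tau$ whenever $V(w)<R$ and $v\in\mathcal N^{n_1}$.*

**Proof.** The size and length of $\gamma_\xi$ are polynomially bounded in $|\xi|$. Together with (5) and (6), this shows that $N_1,\dots,N_{2H}$ satisfy the hypothesis of Lemma 3.1. Let $V$ be the function given by that lemma. Each $N_h$ is a supremum of continuous functions, or an integral of such suprema, so $V$ is lower semicontinuous. This proves i).

Let $V(w)<R$. Then all $N_h(w)$ are bounded by a constant depending on $R$. Append the letter $\xi^0$ repeatedly. Since $\Lambda(\xi^0)<1$, induction on $h$ in (5) shows that $N_1,\dots,N_H$ remain bounded. The path $\gamma_{\xi^0}$ is constant, so at each step (6) gives
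$$
N_{H+h}(w'\xi^0)\le\Lambda(\xi^0)N_{H+h}(w')+C_R\sum_{i<h}N_{H+i}(w').
$$
The matrix of this system is triangular with diagonal $\Lambda(\xi^0)$, so its powers tend to zero. Choose $n_1$, depending only on $R$ and $\tau$, such that $L(wv^0)\le\tau/2$ for the word $v^0=\xi^0\dots\xi^0$ of length $n_1$.

Now let $v$ have the same labels as $v^0$, with $|v-v^0|\le1$. The path $\gamma_{wv}$ consists of $\gamma_v$ followed by the image of $\gamma_w$ under $\Phi_{n_1}(\cdot,\cdot,v)$. The first part has length at most $C|v-v^0|$. The second has velocity
$$
\partial_x\Phi_{n_1}(\theta,\gamma_w(t)(\theta),v)\,\dot\gamma_w(t)(\theta).
$$
Each derivative of $\Phi_{n_1}$ is bounded for bounded $x$ and $v$. So replacing $v$ by $v^0$ changes this velocity by at most $C|v-v^0|\,\|\dot\gamma_w(t)\|$ in the norm $\|\cdot\|$. Hence $L(wv)\le\tau/2+C|v-v^0|$, with $C$ depending on $R$ and $n_1$. This proves ii). $\Box$

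### 3.2. A uniform bound for the total variation distance.

Consider the Jacobian matrix of $\Psi_w(\theta)$ with respect to the continuous coordinates of the letters of $w$. Let $r\le d$ be its largest rank over all $\theta\in T$ and all words.

If $r=0$, every path $\gamma_w$ is constant. Then $X_t=x_*(\theta)$ and $\beta_{\theta,G}\equiv0$. We therefore assume $r\ge1$. By a *minor* we mean an $r\times r$ minor of this matrix for some fixed word. It is an analytic function of $\theta\in T$.

We use Hironaka's theorem [17], in the form stated in [4]:

> Let $f\not\equiv0$ be real analytic near $\theta_0$. There is a proper analytic map $\chi$ from an analytic manifold to a neighbourhood of $\theta_0$ that is an isomorphism over $\{f\ne0\}$. Around each point of the manifold there are analytic coordinates, centred at that point, in which $f\circ\chi$ is a monomial times a nonvanishing analytic function.

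The map $\chi$ is onto, because its image is closed and dense.

Let $\kappa$ be a multi-index. For a smooth function $f(\eta)$ on a cube centred at $0$, put
$$
\widetilde f(\eta):=\frac1{\kappa!}\,E\,(\partial^\kappa f)(\zeta_1\eta_1,\zeta_2\eta_2,\dots).\tag{7}
$$
Here the $\zeta_i$ are independent, with density $\kappa_i(1-t)^{\kappa_i-1}$ on $[0,1]$ if $\kappa_i\ge1$, and $\zeta_i=1$ if $\kappa_i=0$.

This operation is linear, satisfies $|\widetilde f|\le\sup|\partial^\kappa f|$, and commutes with differentiation in any additional variables. Suppose that, for each $i$, the derivatives $\partial_i^kf$ with $k<\kappa_i$ vanish on $\{\eta_i=0\}$. Then Taylor's formula in each coordinate gives $f=\eta^\kappa\widetilde f$.

**Lemma 3.4.** *There is a proper analytic map $\chi$ onto a neighbourhood of $\theta_0$ in $T$ with the following property. Each point of $\chi^{-1}(\theta_0)$ is the centre of a closed coordinate cube, and has a multi-index $\kappa$, such that:*

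*i) $J\circ\chi=\eta^\kappa\,\widetilde{J\circ\chi}$ on the whole cube, for every minor $J$;*

*ii) $\widetilde{J\circ\chi}(0)\ne0$ for at least one minor $J$.*

**Proof.** The ring of analytic germs at $\theta_0$ is Noetherian. So the ideal generated by all minors is generated by finitely many of them, say $J_1,\dots,J_n$. This ideal is nonzero because $T$ is connected.

Apply Hironaka's theorem to $f=\sum J_i^2$. Since $f\ge0$, the exponents of the monomial are even. Thus $f\circ\chi=f_0\,\eta^{2\kappa}$ with $f_0>0$, near a closed cube centred at the given point.

Every minor $J$ satisfies $|J|\le C_J\sqrt f$ on some neighbourhood of $\theta_0$, which may depend on $J$. Hence $J\circ\chi=O(|\eta^\kappa|)$ near $\eta=0$. It follows that, for $k<\kappa_i$, the derivative $\partial_i^k(J\circ\chi)$ vanishes on $\{\eta_i=0\}$ near the origin. By the identity theorem it vanishes on this hyperplane throughout the cube. This proves i).

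Finally, $\sum_i(\widetilde{J_i\circ\chi})^2=f_0>0$, which proves ii). $\Box$

Fix one such cube, and use the constructions of §3.1 with $j=|\kappa|$.

**Lemma 3.5.** *There are a neighbourhood $\mathcal O$ of $\eta=0$, numbers $\tau,c_0>0$, an integer $M$, and a probability law $\nu$ on words of length $M$ with $G_0^{\otimes M}\ge c_0\nu$, for which the following holds. If $\theta\in\chi(\mathcal O)$, $L(w)\le\tau$, and $U$ has law $\nu$, then*
$$
d_{TV}\big(\Psi_{wU}(\theta),\Psi_U(\theta)\big)\le\tfrac14 .
$$

**Proof.** *Choice of $\nu$.* Take the minor from Lemma 3.4 ii). Fix the length $M$ and the labels of its word, its set of rows, and its set $S$ of columns. Let the continuous coordinates $u\in\mathcal E^M$ of the word vary. Denote the value of the minor at $\theta=\chi(\eta)$ by $D_*(\eta,u)$.

The function $u\mapsto\widetilde D_*(0,u)$ is analytic and not identically zero. Its zero set in $\mathcal E^M$ and the boundary of $\mathcal E^M$ therefore have Lebesgue measure zero. So there is a closed ball $B$ in the interior of $\mathcal E^M$ that avoids the zero set and has positive mass under the absolutely continuous part of $G_0^{\otimes M}$ with the chosen labels.

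Let $\nu$ be the normalized restriction of that part to $B$. Choose a smooth probability density $g_1$, compactly supported in the interior of $B$, whose law is within $1/16$ of $\nu$ in total variation. By continuity, there are an open cube $\mathcal O$ around $0$ and $c_1>0$ such that $|\widetilde D_*|\ge2c_1$ on $\mathcal O\times B$.

*Estimates for the minors.* Let $L(w)\le\tau\le1$, and put
$$
\Gamma(\eta,t,u):=\Phi_M\big(\chi(\eta),\gamma_w(t)(\chi(\eta)),u\big).
$$
On a smooth piece of the path, $\Gamma=\Psi_{\xi(t)w'u}(\chi(\eta))$. So $\partial_t\Gamma$ is a linear combination, with constant coefficients, of columns of the Jacobian matrix for the word $\xi(t)w'u$. In particular,
$$
\operatorname{rank}\,(\partial_u\Gamma,\ \partial_t\Gamma)\le r.\tag{8}
$$

Let $D(\eta,t,u)$ be the determinant formed from the chosen rows and columns of $\partial_u\Gamma$. For $i\in S$, let $D_i$ be the same determinant with column $i$ replaced by the chosen rows of $\partial_t\Gamma$. For fixed $t$ and $u$, these are linear combinations of minors composed with $\chi$. By Lemma 3.4,
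$$
D=\eta^\kappa\widetilde D,\qquad D_i=\eta^\kappa\widetilde D_i .
$$

The determinant $D$ is a fixed smooth function of $(\theta,x,u)$, evaluated at $\theta=\chi(\eta)$ and $x=\gamma_w(t)(\theta)$. The same function at $x=x_*(\theta)$ gives $D_*$. Similarly, $D_i$ is a fixed smooth row vector, evaluated at the same point as $D$, multiplied by $\dot\gamma_w(t)(\theta)$. These fixed functions are built from the first derivatives of $\Phi_M$. Each of their derivatives is therefore bounded for $\theta\in T$, $u\in B$ and bounded $x$.

The operation (7) involves $j$ derivatives in $\eta$. The norm $\|\cdot\|$ controls $j$ derivatives in $\theta$, and $\|\gamma_w(t)-x_*\|\le\tau$. The chain rule now gives, on $\mathcal O\times B$,
$$
|\widetilde D-\widetilde D_*|\le C\tau,\qquad|\nabla_u\widetilde D|\le C,\qquad|\widetilde D_i|+|\nabla_u\widetilde D_i|\le C\|\dot\gamma_w(t)\|.\tag{9}
$$
The constant does not depend on $w$. For small $\tau$ it follows that $|\widetilde D|\ge c_1$.

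*Integration by parts.* Define a vector field in the variable $u$ by
$$
v_i:=-\widetilde D_i/\widetilde D\quad(i\in S),\qquad v_i:=0\quad(i\notin S).
$$
By (9), $|v|+|\operatorname{div}_uv|\le C\|\dot\gamma_w(t)\|$. We claim that
$$
\partial_t\Gamma+(\partial_u\Gamma)\,v=0.\tag{10}
$$
If $\eta^\kappa\ne0$, then $D\ne0$ and $v_i=-D_i/D$ for $i\in S$. By Cramer's rule, (10) holds in the chosen rows. By (8), these rows span all rows of $(\partial_u\Gamma,\partial_t\Gamma)$, so (10) holds in full. Continuity in $\eta$ extends it to all of $\mathcal O$.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth. On each piece of the path, (10) gives
$$
\Big|\frac d{dt}\int\phi(\Gamma)\,g_1\,du\Big|
=\Big|\int\nabla_u[\phi(\Gamma)]\cdot v\,g_1\,du\Big|
=\Big|\int\phi(\Gamma)\operatorname{div}_u(g_1v)\,du\Big|\le C\|\dot\gamma_w(t)\|.
$$
Integrate along the path and take the supremum over $\phi$. If $U$ has density $g_1$, the required distance is at most $C\tau$. If $U$ has law $\nu$, it is therefore at most $C\tau+1/8$. It remains to take $\tau$ small. $\Box$

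### 3.3. A uniform bound for the mixing coefficient.

We can now prove the main result.

**Theorem 3.1.** *Let $\Theta$ be compact. Suppose that each point of $\Theta$ is the centre of a ball on which Conditions 1.1–1.3 hold. Then there are $C<\infty$ and $\rho<1$ such that*
$$
\beta_{\theta,G}(k)\le C\rho^k\qquad\text{for all }\theta\in\Theta,\ G\in\mathcal G,\ k\ge0 .
$$

**Proof.** By compactness, it suffices to prove the bound near a point $\theta_0$. We may assume $r\ge1$. The fibre $\chi^{-1}(\theta_0)$ is compact, so it is covered by finitely many sets $\mathcal O$ from Lemma 3.5. Since $\chi$ is proper and onto, their images cover a neighbourhood of $\theta_0$. We may therefore restrict attention to $\theta\in\chi(\mathcal O)$ for one such set.

*Drift.* Let $V$ be given by Lemma 3.3, with $j=|\kappa|$. Put
$$
V_\theta(x):=\inf\{V(w):\ \Psi_w(\theta)=x\},\qquad\inf\emptyset=\infty .
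$$
Each set $\{V_\theta<R\}$ is a countable union of continuous images of compact sets of words. Hence $V_\theta$ is Borel. The set $\{V_\theta<\infty\}$ is invariant for the chain and contains $x_*(\theta)$.

If $\Psi_w(\theta)=x$, then $V_\theta(F(\theta,x,\xi))\le V(w\xi)$. Thus $P_\theta V_\theta\le\lambda V_\theta+b$. With $b_1:=b/(1-\lambda)$, we obtain
$$
P_\theta^KV_\theta\le\lambda V_\theta+b_1\qquad\text{for every }K\ge1.\tag{11}
$$

*Overlap.* Put $R:=4b_1/(1-\lambda)$. Take $\tau$, $M$, $\nu$ from Lemma 3.5, then $n_1$, $\mathcal N$ from Lemma 3.3 ii), and put $K:=n_1+M$. Let $\nu_0$ be the normalized restriction of $G_0$ to $\mathcal N$. For some $c\in(0,1/2)$ and all $G\in\mathcal G$,
$$
G^{\otimes K}\ge2c\,\nu_0^{\otimes n_1}\otimes\nu .
$$

Suppose that $V_\theta(x)<R$, and write $x=\Psi_w(\theta)$ with $V(w)<R$. Then $P_\theta^K(x,\cdot)\ge2c\,\mu_x$, where $\mu_x$ is the law of $\Psi_{wvU}(\theta)$ when $(v,U)$ has law $\nu_0^{\otimes n_1}\otimes\nu$.

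We have $L(wv)\le\tau$. By Lemma 3.5, applied conditionally on $v$, the law $\mu_x$ is within $1/4$ of the law of $\Psi_U(\theta)$. The latter does not depend on $x$. Consequently,
$$
d_{TV}\big(P_\theta^K(x,\cdot),P_\theta^K(x',\cdot)\big)\le1-c\qquad\text{if }V_\theta(x)<R,\ V_\theta(x')<R.\tag{12}
$$

*Iteration.* We include the argument of [14] to make the uniformity of the constants visible. On $\{V_\theta<\infty\}$, put
$$
\delta:=\frac c{2b_1},\qquad \Sigma:=V_\theta(x)+V_\theta(x'),\qquad\Delta(x,x'):=I\{x\ne x'\}(2+\delta\Sigma).
$$
Let $(X,X')$ be a maximal coupling of $P_\theta^K(x,\cdot)$ and $P_\theta^K(x',\cdot)$, chosen measurably in $(x,x')$. By (11) and (12),
$$
E\Delta(X,X')\le
\begin{cases}2-c+\delta\lambda\Sigma,&\Sigma<R,\\[2pt] 2+\delta\,\dfrac{1+\lambda}2\,\Sigma,&\Sigma\ge R.\end{cases}
$$
Both expressions are at most $\rho_0(2+\delta\Sigma)$, where $\rho_0<1$ depends only on $c$, $\lambda$ and $b_1$. If $x=x'$, then $X=X'$. Hence $E\Delta(X,X')\le\rho_0\Delta(x,x')$ in all cases.

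We iterate this inequality. Since $V_\theta(x_*(\theta))\le V(\emptyset)$, and a Markov kernel does not increase total variation,
$$
d_{TV}\big(P_\theta^k(x,\cdot),P_\theta^k(x_*(\theta),\cdot)\big)\le C\rho^k(1+V_\theta(x)).\tag{13}
$$

*The stationary solution.* Put $Z_n:=\Psi_{\varepsilon_{-n+1}\dots\varepsilon_0}(\theta)$. Then $EV_\theta(Z_n)\le V(\emptyset)+b_1$, and $Z_n\to X_0$ a.s. by Lemma 3.2.

The law $P_\theta^k(x,\cdot)$ is weakly continuous in $x$, and $d_{TV}$ is weakly lower semicontinuous. By Fatou's lemma and (13),
$$
E\,d_{TV}\big(P_\theta^k(X_0,\cdot),P_\theta^k(x_*(\theta),\cdot)\big)\le C\rho^k .
$$
Since $\pi_\theta=EP_\theta^k(X_0,\cdot)$, the same bound holds for $d_{TV}(\pi_\theta,P_\theta^k(x_*(\theta),\cdot))$. The triangle inequality completes the proof. $\Box$

### 3.4. The role of the conditions.

The labels must have something in common. The recursion $X_t=X_{t-1}/2\pm1$ with fair signs violates only the last requirement of Condition 1.1, and it is not strongly mixing [1].

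The next theorem shows that joint analyticity and contraction matter for uniformity itself. Recall that $1/4$ is the largest possible value of a strong mixing coefficient.

**Theorem 3.2.** *In each of the following families, every member with $0<\theta\le1/2$ is geometrically $\beta$-mixing, but*
$$
\sup_{0<\theta\le1/2}\alpha_\theta(k)=\tfrac14\qquad\text{for every }k\ge1 .
$$

*i) The innovations are standard normal, and*
$$
F(\theta,x,e)=x/2+\exp(-\theta^{-2})\tanh(e/\theta),\qquad F(0,x,e)=x/2 .
$$
*On $T=(-1,1)$ this family is jointly $C^\infty$, is analytic in $(x,e)$ for each $\theta$, and satisfies all of Conditions 1.1–1.3 except joint analyticity.*

*ii) The innovation $(e_1,e_2)$ is uniform on $[0,32]\times[-1,1]$, and*
$$
F(\theta,x,e)=\tanh(e_1x+\theta e_2),\qquad x\in[-1,1].
$$
*This family satisfies Conditions 1.1 and 1.3, its state space is compact, and the letter $0$ sends every state to $0$.*

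**Proof.** i) Each derivative of $\tanh(e/\theta)$ is bounded by a constant times a power of $1/|\theta|$. So $F$ is $C^\infty$ and satisfies the growth bounds. Also $\Lambda_1=1/2$. Theorem 3.1, applied to a constant family, shows that each member is geometrically mixing.

As $\theta\downarrow0$, almost surely
$$
X_t':=\tfrac12\exp(\theta^{-2})X_t=\sum_{i\ge0}2^{-i-1}\tanh(\varepsilon_{t-i}/\theta)\ \longrightarrow\ Z_t:=\sum_{i\ge0}2^{-i-1}\operatorname{sign}\varepsilon_{t-i}.
$$
The variable $Z_k$ is uniform on $[-1,1]$, and $\operatorname{sign}Z_0$ is a.s. one of its binary digits. Hence $\{Z_0>0\}=\{Z_k\in B_k\}$ a.s., for a finite union of intervals $B_k$. The boundaries have probability zero, so
$$
P(X_0'>0,\ X_k'\in B_k)-P(X_0'>0)\,P(X_k'\in B_k)\to\tfrac14 .
$$

ii) Given $e_1\le\theta/2$, the argument of $\tanh$ has density $1/(2\theta)$ on $[-\theta/2,\theta/2]$, whatever $x$ is. So Doeblin's condition holds. The stationary law is unique, hence symmetric, and the chain is geometrically mixing.

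The number $m_\theta:=E|X_0|^{-1/2}$ is finite, as one sees by integrating over $e_2$. We have
$$
|\tanh z|^{-1/2}\le1+|z|^{-1/2},\qquad \sup_cE|e_1+c|^{-1/2}=\tfrac12 .
$$
By stationarity, $m_\theta\le1+m_\theta/2$, so $m_\theta\le2$.

The sign of the state can change at time $t$ only if $e_1|X_{t-1}|\le\theta$. By Markov's inequality, this has probability at most $\sqrt\theta$. Therefore
$$
\alpha_\theta(k)\ge P(X_0>0,\ X_k>0)-\tfrac14\ge\tfrac14-k\sqrt\theta .\qquad\Box
$$

## References.

[1] D. W. K. Andrews, Non-strong mixing autoregressive processes, *J. Appl. Probab.* 21 (1984).

[2] D. W. K. Andrews, X. Cheng, Maximum likelihood estimation and uniform inference with sporadic identification failure, *J. Econometrics* 173 (2013).

[3] D. W. K. Andrews, D. Pollard, An introduction to functional central limit theorems for dependent stochastic processes, *Int. Statist. Rev.* 62 (1994).

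[4] M. F. Atiyah, Resolution of singularities and division of distributions, *Comm. Pure Appl. Math.* 23 (1970).

[5] V. Bally, L. Caramellino, G. Poly, Regularization lemmas and convergence in total variation, arXiv:1907.12328.

[6] T. Bollerslev, Generalized autoregressive conditional heteroskedasticity, *J. Econometrics* 31 (1986).

[7] P. Bougerol, N. Picard, Stationarity of GARCH processes and of some nonnegative time series, *J. Econometrics* 52 (1992).

[8] F. Boussama, F. Fuchs, R. Stelzer, Stationarity and geometric ergodicity of BEKK multivariate GARCH models, *Stochastic Process. Appl.* 121 (2011).

[9] P. Diaconis, D. Freedman, Iterated random functions, *SIAM Rev.* 41 (1999).

[10] P. Doukhan, M. H. Neumann, Absolute regularity of semi-contractive GARCH-type processes, *J. Appl. Probab.* 56 (2019).

[11] R. F. Engle, Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation, *Econometrica* 50 (1982).

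[12] J.-P. Françoise, Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, *J. Funct. Anal.* 146 (1997).

[13] P. Fryzlewicz, S. Subba Rao, Mixing properties of ARCH and time-varying ARCH processes, *Bernoulli* 17 (2011).

[14] M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in [16].

[15] F. Heinrichs, A note on physical dependence and mixing conditions for triangular arrays, arXiv:2602.04250.

[16] *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progr. Probab. 63, Birkhäuser, 2011.

[17] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II, *Ann. of Math.* 79 (1964).

[18] E. Kosov, A. Zhukova, Nondegeneracy and regularity of polynomial pushforwards, arXiv:2608.01516.

[19] M. Meitz, P. Saikkonen, Stability of nonlinear AR–GARCH models, *J. Time Ser. Anal.* 29 (2008).

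[20] T. Mikosch, D. Straumann, Stable limits of martingale transforms with application to the estimation of GARCH parameters, *Ann. Statist.* 34 (2006).

[21] A. Mokkadem, Propriétés de mélange des processus autorégressifs polynomiaux, *Ann. Inst. H. Poincaré Probab. Statist.* 26 (1990).

[22] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.

[23] A. A. Sorokin, A uniform bound for the strong mixing coefficient and the maximum of the residual empirical process in the ARCH($p$) model (in Russian), arXiv preprint, October 2006.

[24] L. Truquet, Local stationarity and time-inhomogeneous Markov chains, *Ann. Statist.* 47 (2019).
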